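# Timely-Throughput with Refreshed Predictions: A 1 − 1/e Threshold for Fixed Refresh Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of predictive scheduling usually give each future packet one forecast, although a predictor keeps learning until the packet is due. We ask how many times the forecast must be refreshed. We use the single-server multi-user system of Chen and Huang, with deadline $\tau$, prediction window $D$, finite-state Markov channels and an average resource constraint. The predictor collects conditionally independent signals that are independent of the channels. A refresh schedule is a list of lead times fixed in advance. Its guarantee is the fraction of optimal timely-throughput that it retains in the worst system, relative to refreshing in every slot.

Let $r=1+D/\tau$. For i.i.d. channels we find the exact guarantee of every schedule, and a fixed fraction $\alpha<1$ takes $\ln r/\ln(1/\alpha)+O(1)$ refreshes. For Markov channels there is a threshold. The number of refreshes needed is $\Theta(\log r)$ for fixed $\alpha\in(0,1-1/\mathrm e)$, and $\Theta(\log^2 r/\log\log r)$ for fixed $\alpha\in(1-1/\mathrm e,1)$. Geometric schedules attain both orders.

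## I. Introduction

A server that anticipates a request can deliver it early, at a moment when the channel is good. The risk is that the request never comes and the resource is wasted. Chen and Huang [1] quantified this trade-off for timely-throughput, the rate of packets delivered before their deadlines. In their model, a packet is predicted once, on entering the prediction window, and nothing more is learned about it until its arrival time.

In practice, evidence about a request accumulates. The server benefits from it only when the predictor is run again, and predictions are not free [2]. In this paper, we ask *how many times, and when, a prediction must be refreshed* to keep a given fraction of the timely-throughput.

Most results on prediction in networks concern the length of the window. [3] studies predictive backpressure with perfect lookahead, and [4], [5] and [6] determine how much lookahead admission control requires. [7] chooses a single lookahead time for a predictor whose errors depend on it. Evolving forecasts are common in inventory theory. [8] treats two ordering instants with an uncertain second price, and [9] treats many instants with increasing prices. These two works optimize orders for given update times. To our knowledge, the number of updates needed under a fluctuating service cost has not been determined.

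Our formulation is closest to [1], and we use the packet-level decomposition of Singh and Kumar [10]. Our constant comes from Hill and Kertz [11], who showed that a prophet gains at most $1/\mathrm e$ over optimal stopping on dependent $[0,1]$-valued rewards. We borrow the threshold argument for that bound and its geometric extremal sequence. The ratio $1-1/\mathrm e$ also arises under a budget in [12]. In our problem, however, there is no prophet. We compare two causal schedulers that see the same stationary channel, one of which holds older forecasts. The task is to find exactly how much staleness can cost as much as foresight is worth.

Our main contributions are as follows. All of them concern schedules fixed in advance, under the model of Section II.

(i) For i.i.d. channels, we give a formula for the worst-case guarantee of every schedule (Theorem 1).

(ii) For Markov channels, we show that $O(\log r)$ refreshes guarantee any fixed fraction below $1-1/\mathrm e$ (Theorem 2).

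(iii) For any fixed fraction strictly between $1-1/\mathrm e$ and $1$, we show that $\Theta(\log^2r/\log\log r)$ refreshes are necessary and sufficient (Theorems 3 and 4).

Section II presents the model, and Section III reduces it to a stopping problem. Sections IV and V treat i.i.d. and Markov channels. Section VI gives an example, and Section VII concludes.

## II. System Model

One server transmits to $N$ users in slotted time. All users have deadline $\tau\ge1$ and window $D\ge1$. We write $H=\tau+D$ and $r=H/\tau$. All other parameters may depend on the user.

### A. The Traffic Model

Each user has $A_{\max}$ possible arrivals per slot, called *candidates*. A candidate is real ($\xi=1$) with probability $a>0$, and otherwise $\xi=0$. A candidate with deadline $x$ can be transmitted in slots $x-H,\dots,x-1$. Its time-to-deadline in slot $t$ is $d=x-t$. A real candidate arrives when $d=\tau$.

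### B. The Service Model

The channel $S_n(t)$ of user $n$ is a stationary ergodic finite-state Markov chain, observed causally. In every slot, the server assigns each undelivered candidate a resource level $e$ from a finite set $\mathcal E\subset[0,\infty)$ containing $0$. In state $i$, the transmission succeeds with probability $\zeta_n(i,e)$, where $\zeta_n(i,0)=0$, and the server learns the outcome. As in [1], there is no per-slot capacity limit.

### C. The Predictive Service Model

At each $d=H,\dots,\tau+1$, a finite-valued signal $Z_d$ about the candidate is generated. The signals are independent given $\xi$, and their laws may depend arbitrarily on $d$. For $d\le\tau$ we set $Z_d=\xi$. The candidates and the channels are mutually independent, and the server knows all statistics. Define
$$\mathcal F_d=\sigma(Z_H,\dots,Z_d),\qquad \pi_d=\Pr\{\xi=1\mid\mathcal F_d\},$$
where $\mathcal F_{H+1}$ is trivial.

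A *refresh schedule* is a set $\mathcal T\subseteq\{\tau+1,\dots,H\}$. Let $[d]$ be the smallest element of $\{1,\dots,\tau\}\cup\mathcal T\cup\{H+1\}$ that is at least $d$. At time-to-deadline $d$, the server knows only $\mathcal F_{[d]}$, so its forecast is $\pi_{[d]}$. It may pre-serve any candidate.

### D. System Objective

Let $\phi(\mathcal T)$ be the largest rate of real packets delivered on time, weighted by $\beta_n>0$, subject to average resource consumption at most $B$. Let $\phi^*$ be the same quantity when the forecast is refreshed in every slot. Define
$$\rho(\mathcal T)=\inf\frac{\phi(\mathcal T)}{\phi^*},\qquad k(\alpha)=\min\{|\mathcal T|:\rho(\mathcal T)\ge\alpha\}.$$
The infimum is over all systems with the given $\tau$ and $D$ and with $\phi^*>0$. Restricting it to channels that are i.i.d. over time defines $\rho_{\rm iid}$ and $k_{\rm iid}$.

### E. Model Discussion

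The predictor of [1] is the case in which $Z_H$ is a binary flag and no other signal before arrival is informative. The forecast then equals $p$ after a positive prediction and $q$ after a negative one.

The transmission policy is optimized for each system, but the refresh schedule is not. Thus $\rho(\mathcal T)$ is what a designer can promise when the prediction pipeline is fixed before the channels and signal qualities are known.

## III. Reduction by Packet-Level Decomposition

Let $V_n^{\mathcal T}(b,\lambda)$ be the optimal value for one candidate of user $n$ when a real delivery earns $b$ and a unit of resource costs $\lambda$. Only the average constraint couples the candidates. Linear programming duality therefore gives, as in [1] and [10],
$$\phi(\mathcal T)=\min_{\lambda\ge0}\Big\{\lambda B+A_{\max}\sum_nV_n^{\mathcal T}(\beta_n,\lambda)\Big\}.\tag{1}$$

Fix a user and $\lambda$. Let $\mathbb Q$ be the law conditioned on $\xi=1$, and put $Y_d=1/\pi_d$. By Bayes' rule,
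$$Y_d=1+\frac{1-a}{a}\prod_{j=d}^HL_j,\tag{2}$$
where $L_j$ is the likelihood ratio of $Z_j$ for $\xi=0$ against $\xi=1$. Under $\mathbb Q$, the $L_j$ are independent with mean at most $1$. Hence $Y_d$ is a supermartingale as $d$ decreases.

**Lemma 1.** *There is a stationary sequence of prices $\Gamma_t\in[0,\infty]$, independent of the signals, such that $V_n^{\mathcal T}(\beta\beta_n,\lambda)=a\beta_nW^{\mathcal T}(\beta)$ for all $\mathcal T$ and $\beta>0$, where*
$$W^{\mathcal T}(\beta)=\sup_T\mathbb E_{\mathbb Q}\big(\beta-\Gamma_TY_{[x-T]}\big)^+.\tag{3}$$
*In slot $t$, the stopping rule $T$ sees $\mathcal F_{[x-t]}$ and the history $\mathcal C_t$ of channel states and prices. Never stopping ($T=\infty$) earns $0$.*

*Write $W^*$ for the value with a refresh in every slot. If $\theta\le1$ and $W^{\mathcal T}(1)\ge\theta W^*(\beta)$ for all users and all $\lambda$, then $\phi(\mathcal T)\ge\theta\beta\phi^*$.*

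*Proof.* Rescale so that $\beta_n=1$. The function $G_i(y)=\max_e\{\zeta_n(i,e)y-\lambda e\}$ is convex, vanishes for $y\le0$, and has slopes in $[0,1]$. So $G_i(y)=\mathbb E(y-\Gamma)^+$ for a variable $\Gamma$ whose distribution function is the right derivative of $G_i$. This is the virtual-value device of [13]. Draw $\Gamma_t$ from this law with $i=S_n(t)$, independently given the channel.

With continuation value $C$, one Bellman step gives
$$C+G_i(\beta\pi_{[d]}-C)=\mathbb E\big[\max\{\beta\pi_{[d]}-\Gamma_t,\,C\}\big],$$
where the expectation is over $\Gamma_t$. This is the recursion for optimal stopping with reward $\beta\pi_{[d]}-\Gamma_t$. Since $\mathbb Q$ has density $\pi_{[d]}/a$ on $\mathcal F_{[d]}$, we obtain (3).

For the last claim, (1) is at least $\theta$ times the corresponding minimum with full refreshing and weights $\beta\beta_n$. That minimum is $\beta\phi^*$. ∎

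We call $\Gamma_tY_{[x-t]}$ the *cost* of slot $t$. It is the channel price, inflated by the risk of a false alarm.

## IV. The I.I.D. Scenario

Let $\lfloor h\rfloor_{\mathcal T}$ be the largest element of $\{1,\dots,\tau\}\cup\mathcal T$ that is at most $h$.

**Theorem 1.** *Every schedule satisfies*
$$\rho_{\rm iid}(\mathcal T)=\min_{1\le h\le H}\frac{\lfloor h\rfloor_{\mathcal T}}{h}.$$

*Proof.* See Appendix A. ∎

**Corollary 1.** *For fixed $\alpha\in(0,1)$, we have $k_{\rm iid}(\alpha)=\ln r/\ln(1/\alpha)+O(1)$.*

*Proof.* List $\mathcal T$ as $b_1<\dots<b_k$, and put $b_0=\tau$ and $b_{k+1}=H+1$. The guarantee is at least $\alpha$ exactly when $b_{j+1}\le b_j/\alpha+1$ for all $j$. This forces $H\le\alpha^{-k-1}\tau/(1-\alpha)$. Conversely, the recursion $b_{j+1}=\lfloor b_j/\alpha\rfloor+1$ gives $b_j\ge\tau\alpha^{-j}$. ∎

## V. The General Scenario

For $\delta>0$, put $b_0=H$ and $b_{j+1}=\lceil b_j/(1+\delta)\rceil-1$. The *geometric schedule* $\mathcal T_\delta$ consists of the terms above $\tau$. It satisfies
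$$[d]\le(1+\delta)d,\qquad|\mathcal T_\delta|\le\lceil\ln r/\ln(1+\delta)\rceil.\tag{4}$$

### A. Below the Threshold

**Theorem 2.** *For every $\alpha<1-1/\mathrm e$ there is $\delta>0$ such that $\rho(\mathcal T_\delta)\ge\alpha$ for all $\tau$ and $D$.*

*Proof.* See Appendix C. ∎

### B. Above the Threshold

By Theorem 1, a small fixed $\delta$ loses little on i.i.d. channels, however long the window is. This fails on Markov channels.

**Theorem 3.** *As $r\to\infty$, uniformly in $\tau$, every schedule with $|\mathcal T|\le\ln^2r/(200\ln\ln r)$ satisfies $\rho(\mathcal T)\le1-1/\mathrm e+o(1)$.*

*Proof.* See Appendix D. ∎

In the construction, the channel offers improving opportunities at about $\log r/\log\log r$ time scales. The last opportunity tends to fall inside a gap of the schedule. A server with a current forecast can use it. A server with a stale forecast cannot, and so must commit earlier without knowing which opportunity will be the last.

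The next theorem shows that this obstruction has the right order.

**Theorem 4.** *For every $\alpha<1$ there is $c>0$ such that $\rho(\mathcal T_\delta)\ge\alpha$ for $\delta=c\ln\ln r/\ln r$, for all $\tau$ and all sufficiently large $r$.*

*Proof.* See Appendix E. ∎

The proof shows that each time scale costs a fraction $O(\delta)$, and that effectively only $O(\log r/\log\log r)$ scales contribute. A forecast that improves faster than this makes transmission almost free for nearby deadlines.

Since $\rho\le\rho_{\rm iid}$, Corollary 1, (4) and Theorems 2–4 give our main result.

**Corollary 2.** *For fixed $\alpha$ and $r\to\infty$, uniformly in $\tau$,*
$$k(\alpha)=\begin{cases}\Theta(\log r),&0<\alpha<1-1/\mathrm e,\\[2pt]\Theta\big(\log^2r/\log\log r\big),&1-1/\mathrm e<\alpha<1.\end{cases}$$

## VI. Numerical Example

Take $\tau=10$ and $D=990$. Theorem 1 gives the following guarantees for i.i.d. channels.

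| Schedule $\mathcal T$ | $\rho_{\rm iid}(\mathcal T)$ |
|---|---|
| $\{1000\}$ | $10/999$ |
| $\{100\}$ | $0.1$ |
| $\{47,217\}$ | $0.217$ |
| $\{21,43,87,175,351,703\}$ | $0.5$ |

Moving a single forecast from the start of the window to $d=\sqrt{\tau H}$ improves its guarantee about tenfold. The constants in our proofs of Theorems 2 and 4 are large, so those theorems should be read as scaling laws.

## VII. Conclusion

We determined the order of the number of fixed refreshes needed to guarantee any constant fraction of the optimal timely-throughput, except the fraction $1-1/\mathrm e$ itself. Channel memory changes this order above $1-1/\mathrm e$ and leaves it unchanged below.

Two further questions remain open. Theorem 4 uses the conditional independence of the signals, and we do not know whether it holds without it. Also, our lower bounds do not cover schedules tailored to a known system or triggered by the channel.

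## References

[1] K. Chen and L. Huang, "Timely-throughput optimal scheduling with prediction," arXiv:1712.05677.

[2] M. Mitzenmacher and R. Shahout, "Queueing, predictions, and LLMs: Challenges and open problems," arXiv:2503.07545.

[3] L. Huang, S. Zhang, M. Chen, and X. Liu, "When backpressure meets predictive scheduling," arXiv:1309.1110.

[4] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," arXiv:1211.0618.

[5] K. Xu, "Necessity of future information in admission control," arXiv:1506.04263.

[6] R. L. Bray, "The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$," arXiv:2601.14538.

[7] J. Tadrous, A. Eryilmaz, and H. El Gamal, "Proactive resource allocation: Harnessing the diversity and multicast gains," arXiv:1110.4703.

[8] H. Gurnani and C. S. Tang, "Note: Optimal ordering decisions with uncertain cost and demand forecast updating," *Management Science*, vol. 45, 1999.

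[9] T. Wang, A. Atasu, and M. Kurtuluş, "A multiordering newsvendor model with dynamic forecast evolution," *Manufacturing & Service Operations Management*, vol. 14, 2012.

[10] R. Singh and P. R. Kumar, "Throughput optimal decentralized scheduling of multi-hop networks with end-to-end deadline constraints: Unreliable links," arXiv:1606.01608.

[11] T. P. Hill and R. P. Kertz, "Stop rule inequalities for uniformly bounded sequences of random variables," *Trans. Amer. Math. Soc.*, vol. 278, 1983.

[12] N. Anari, G. Goel, and A. Nikzad, "Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets," arXiv:1405.2452.

[13] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[14] N. Wiener, "The ergodic theorem," *Duke Math. J.*, vol. 5, 1939.

## Appendix A: Proof of Theorem 1

Let $\theta$ be the stated minimum. We work under the original law, with $\beta_n=1$. Let $G$ be the average of the $G_i$ over the channel distribution. It is nonnegative, convex and nondecreasing.

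Consider full refreshing. Let $C_d$ be the optimal value, given $\mathcal F_d$, of using only the last $d-1$ slots. Put $y_d=\pi_d-C_d$ and $g_d=\mathbb EG(y_d)$ for $d\le H$, and put $g_{H+1}=0$. Then $C_1=0$ and $C_{d+1}=\mathbb E[C_d+G(y_d)\mid\mathcal F_{d+1}]$. Hence the optimal value is $V^*=\sum_dg_d$. Also $y_{d+1}\le\mathbb E[y_d\mid\mathcal F_{d+1}]$, so $g_{d+1}\le g_d$ by Jensen's inequality.

The same recursion under $\mathcal T$ gives $V^{\mathcal T}=\sum_d\mathbb EG(\pi_{[d]}-C_d^{\mathcal T})$. When $[d]\le H$ we have $C_d^{\mathcal T}\le C_{[d]}$, because a fully informed server can wait and then imitate. Therefore
$$V^{\mathcal T}\ge\sum_dg_{[d]}=\sum_{h=1}^H(g_h-g_{h+1})\lfloor h\rfloor_{\mathcal T}\ge\theta\sum_{h=1}^H(g_h-g_{h+1})h=\theta V^*.$$
Lemma 1 gives $\rho_{\rm iid}(\mathcal T)\ge\theta$.

For the converse, fix $h>\tau$. Take one user of weight $1$, with $A_{\max}=1$, $\mathcal E=\{0,1\}$, constant success probability $\zeta$ and $B=ah$. Let $Z_h=\xi$, and let the earlier signals be uninformative. Then $\phi^*\ge a(1-(1-\zeta)^h)$.

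Under $\mathcal T$, the server knows $\xi$ only in the last $\lfloor h\rfloor_{\mathcal T}$ slots. Each earlier attempt delivers a real packet with probability $a\zeta$. So $\phi(\mathcal T)\le a\zeta(\lfloor h\rfloor_{\mathcal T}+B)$. Let $a$ and $\zeta$ tend to $0$. ∎

## Appendix B: Conventions and Auxiliary Inequalities

From now on, expectations are under $\mathbb Q$, and "the channel" includes the prices. We study (3) for all deadlines $x\in\mathbb Z$ at once, using one channel path and one signal sequence. This coupling does not change the value for any $x$.

For $W^*(\beta)$, we use the optimal rule that stops when the reward is first positive and equal to its Snell envelope. Every random set of deadlines or slots below commutes with shifts of the channel, so it is stationary even given the signals. For such a set $F$, we write $\mathbb Q(F)$ for $\mathbb Q(0\in F)$.

**Lemma 2.**

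*(a) A nonnegative supermartingale started at $y$ exceeds $z$ with probability at most $y/z$.*

*(b) Let $F\subseteq\mathbb Z$ be stationary. Let $F^*$ be the set of $x$ such that $|F\cap(x-\ell,x]|\ge\theta\ell$ for some integer $\ell\ge1$. Then $\mathbb Q(F^*)\le\mathbb Q(F)/\theta$.*

*(c) Let $M_i$ be a $[0,1]$-valued submartingale, let $i_0\le i_1\le\cdots$ be deterministic, and let $0<\eta\le1$. Then*
$$\sum_j\mathbb Q\Big(\max_{i_j\le i\le i_{j+1}}|M_i-M_{i_j}|\ge\eta\Big)\le6/\eta^2.$$

*Proof.* Part (a) is Ville's inequality, and (b) is the maximal ergodic inequality [14].

For (c), use the Doob decomposition. The increasing part has total mean at most $1$. The martingale part has total variance at most $1$, since the conditional variance of $M_{i+1}$ is at most the conditional mean of $M_{i+1}^2-M_i^2$. On each event in the sum, one of the two parts moves by at least $\eta/2$. The inequalities of Markov and Kolmogorov give the bound $2/\eta+4/\eta^2$. ∎

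## Appendix C: Proof of Theorem 2

Let $\bar\alpha=1-1/\mathrm e$, and let $1/\epsilon\ge4$ be an integer. Put $n=6/\epsilon^3$ and $\delta_u=\epsilon^{n-u}/2$ for $0\le u\le n$. We use $\mathcal T=\mathcal T_\delta$ with $\delta=\delta_0$. Let $T$ be optimal for $W^*(\bar\alpha-2\epsilon)$, and let $P=\mathbb Q(T<\infty)$.

We first find a stretch after $T$ on which the reward is stable. On $\{T<\infty\}$, put $d=x-T$, $i_u=\lfloor\delta_ud\rfloor$ and
$$M_i=(\bar\alpha-\Gamma_TY_{d-i})^+,\qquad0\le i<d.$$
Given the channel and the signals up to the stop, $M_i$ is a $[0,1]$-valued submartingale. By Lemma 2(c), there is a deterministic $u<n$ such that $M$ moves by $\epsilon$ or more from $M_{i_u}$ on $[i_u,i_{u+1}]$ with probability at most $\epsilon P$. Let $\underline M(x)$ be the minimum of $M$ on this stretch, or $0$ if $T=\infty$. Then
$$\mathbb E\underline M(x)\ge\mathbb E[M_0;T<\infty]-2\epsilon P=W^*(\bar\alpha-2\epsilon).$$

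Next, let $\Pi(x)=\max_t(\bar\alpha-\Gamma_tY_{[x-t]})^+$. For $2i_u\le s\le i_{u+1}$, (4) gives $d-i_{u+1}\le[d-s]\le d-i_u$. Using slot $T$ for deadline $x-s$ shows that $\Pi(x-s)\ge\underline M(x)$. Since $i_u\le\epsilon i_{u+1}$, these $s$ form at least a fraction $1-2\epsilon$ of $\{0,\dots,i_{u+1}\}$. Applying Lemma 2(b) to each set $\{x:\Pi(x)>z\}$ and integrating over $z$ gives $\mathbb E\Pi\ge(1-2\epsilon)\mathbb E\underline M$.

Finally, stopping at the first cost below $\bar\alpha-z$ shows that $W^{\mathcal T}(1)\ge(z+1/\mathrm e)\,\mathbb Q(\Pi>z)$. Hence
$$\mathbb E\Pi\le W^{\mathcal T}(1)\int_0^{\bar\alpha}\frac{dz}{z+1/\mathrm e}=W^{\mathcal T}(1).$$
Lemma 1 gives $\rho(\mathcal T_\delta)\ge(1-2\epsilon)(\bar\alpha-2\epsilon)$, which exceeds $\alpha$ for small $\epsilon$. ∎

## Appendix D: Proof of Theorem 3

Let $L=\ln r$ be large. Put $m=\lfloor L/(10\ln L)\rfloor$, $\kappa=1-1/m$ and $R=L^2$.

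**Step 1: Gaps in the schedule.** The ranges $(\tau R^{2i-1},\tau R^{2i}]$, $1\le i\le2m$, lie in $(\tau,H]$. At least $m$ of them contain at most $|\mathcal T|/m\le(1+o(1))L/20$ refreshes. Each range contains $\lfloor(m-1)\ln L\rfloor\sim L/10$ disjoint intervals of the form $(\kappa^2y,y]$. So each of these $m$ ranges contains such an interval with no refresh.

Taking the numbers $\lfloor y\rfloor\ge\kappa y$, we obtain integers $d_1>\dots>d_m>d_{m+1}=\tau$ with
$$d_l\ge Rd_{l+1},\qquad\mathcal T\cap(\kappa d_l,d_l]=\emptyset\qquad(1\le l\le m).$$

**Step 2: The system.** There is one user, with weight $1$, $A_{\max}=1$ and $a=m^{-m}$. Only the signals at $d_1,\dots,d_m$ are informative. Each exposes a false candidate with some probability and never flags a real one. Choose these probabilities so that an unexposed candidate has $Y_d=m^{m-l}$ for $d_{l+1}<d\le d_l$.

Put $v_l=\kappa^{m+1-l}$, $\gamma_l=(1-v_l)m^{l-m}$ and $\mathcal E=\{0,\gamma_1,\dots,\gamma_m,1\}$. Each slot has a price $\gamma\in\mathcal E\setminus\{0\}$ and success probability $\min\{1,e/\gamma\}$. For $\lambda=1$, this price is the $\Gamma_t$ of Lemma 1.

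A *level-$l$ episode* is a block of $d_l$ slots whose first slot $t$ has price $\gamma_l$. If $l<m$, an offset $o$, uniform on $\{1,\dots,d_{l+1}\}$, is drawn in slot $t+1$. The episode then contains $\lfloor\kappa d_l/d_{l+1}\rfloor$ consecutive level-$(l+1)$ episodes, starting in slot $t+o$. They fit because $R\ge m$. Every slot that starts no episode has price $1$.

Level-$1$ episodes follow one another, separated by one extra slot with probability $1/2$. The channel state consists of the positions in the current episodes and the offsets drawn so far in them. This is a finite, irreducible and aperiodic chain.

**Step 3: The opportunities of one deadline.** Consider the nested episodes that contain slot $x-1$. Let $t_l$ be the first slot of the one at level $l$, and put $\Delta_l=x-t_l$. Any other earlier slot of price $\gamma_l$ has time-to-deadline above $d_l$, so its cost is at least $m(1-v_l)\ge1$. Hence only the slots $t_l$ can give a positive reward.

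Call level $l$ *inner* if $d_{l+1}<\Delta_l\le\kappa d_l-d_{l+1}$, and *outer* if $\Delta_l>\kappa d_l+d_{l+1}$. After an outer level there is no further episode. After an inner level $l<m$ there is one, and $\Delta_{l+1}$ is uniform on $\{1,\dots,d_{l+1}\}$ given the channel up to $t_l$. Also, $\Delta_1$ is uniform unless $x-1$ is an extra slot, which has probability at most $1/R$.

Thus each successive level is inner with conditional probability in $[\kappa-3/R,\kappa]$, and is neither inner nor outer with conditional probability at most $3/R$. Outside an event of probability $O(m/R)=o(1)$, either all $m$ levels are inner, or a run of inner levels ends in an outer one.

**Step 4: Comparison.** Under $\mathcal T$, an outer level has $[\Delta_l]>d_l$, so its cost is at least $1$. An inner level gives reward at most $v_l$. Let $I_l$ indicate that levels $1,\dots,l$ are inner. Then $v_lI_l$ is a supermartingale, so
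$$W^{\mathcal T}(1)\le\kappa^{m+1}+o(1)=1/\mathrm e+o(1).$$

With full refreshing, transmit an unexposed candidate at the outer level, or at level $m$ if all levels are inner. This delivers $a(1-o(1))$ real packets per slot. Transmitting at level $l$ uses expected resource $a(1-v_l)$. The mean of $v_l$ at the level used is
$$\sum_{l=1}^m\frac{\kappa^{l-1}v_l}{m}+\kappa^mv_m+o(1)=\frac2{\mathrm e}+o(1).$$
Let $B=a(1-2/\mathrm e+o(1))$ be the consumption of this policy. Then $\phi^*\ge a(1-o(1))$, while (1) with $\lambda=1$ gives
$$\phi(\mathcal T)\le B+aW^{\mathcal T}(1)\le a(1-1/\mathrm e+o(1)).\qquad∎$$

The success functions above are concave and totally ordered. Replacing $\zeta$ by $(1-\eta)\zeta+\eta e$, with $\eta$ small enough, also makes them strictly increasing, as [1] assumes, and changes the ratio arbitrarily little.

## Appendix E: Proof of Theorem 4

Fix $0<\epsilon\le1/20$ and $\delta\le\epsilon$, and let $\mathcal T=\mathcal T_\delta$. The symbol $C_\epsilon$ denotes constants that depend only on $\epsilon$.

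Round every finite positive price up to an integer power of $1+\epsilon$. This cannot increase $W^{\mathcal T}(1)$, and the new $W^*(\beta)$ is at least the old $W^*(\beta-\epsilon)$ for $\beta\le1$. We work with the rounded prices.

Put $\beta=1-12\epsilon$ and $W=W^{\mathcal T}(1)$. Let $T$ be optimal for $W^*(\beta)$, and define
$$P=\mathbb Q(T<\infty),\qquad K=\mathbb E[\Gamma_TY_{x-T};T<\infty]\le P.$$
Thus $W^*(\beta)=\beta P-K$. We use the following terms.

- A *period* is a maximal set of indices $d$ with the same value of $[d]$. This value is its *start*.
- An index $d$ is *calm* if $|Y_d/Y_{[d]}-1|\le\epsilon$ and, given $\mathcal F_{[d]}$, this inequality fails with probability at most $\epsilon$. Every start is calm.
- A period is *noisy* if it contains an index that is not calm.
- Slot $t$ is *free* for $x$ if $\Gamma_tY_{[x-t]}\le\epsilon$. Let $F$ be the set of deadlines with a free slot. Stopping at the first free slot gives $W\ge(1-\epsilon)\mathbb Q(F)$.

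Let $T_1$ be the first free slot. Let $T_2$ be the first slot $t\ge T$ with $\Gamma_t\le\Gamma_T$ and $x-t$ calm. Put $T'=\min\{T_1,T_2\}$, and call $x$ *lost* if $T<\infty$ and $T'=\infty$.

### Step 1: Reduction to lost deadlines

We prove
$$W\ge W^*(\beta)+3\epsilon P-\mathbb Q(\text{lost}).\tag{5}$$
Let $X_t=(1-\Gamma_tY_{[x-t]})^+$ and $X_\infty=0$. The definitions give
$$X_{T'}\ge(1-\epsilon)\mathbf 1\{T'<\infty\}-\frac{\Gamma_TY_{x-T_2}}{1-\epsilon}\mathbf 1\{T_2<\infty\}.$$
Optional stopping for $Y$, given the channel, yields
$$\mathbb EX_{T'}\ge(1-3\epsilon)P-K-\mathbb Q(\text{lost}).$$
The rule $T'$ uses signals that $\mathcal T$ has not yet revealed. To obtain (5), it suffices to show that $\mathbb EX_{T'}\le W+6\epsilon P$.

Let $U_t$ be the Snell envelope of $X_t$ for the filtration $\mathcal C_t\vee\mathcal F_{[x-t]}$, with $U_x=0$. Let $\mathcal C$ denote the whole channel, and put
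$$\bar U_t=\mathbb E[U_t\mid\mathcal C\vee\mathcal F_{[x-t+1]}],\qquad\Delta_t=U_t-\bar U_t.$$
Since the channel and the signals are independent, $\mathbb E[\bar U_t\mid\mathcal C_{t-1}\vee\mathcal F_1]\le U_{t-1}$. Telescoping gives
$$\mathbb EX_{T'}\le W+\sum_{x-H<t<x}\mathbb E[\Delta_t;T'\ge t].$$

The term $\Delta_t$ vanishes unless $x-t$ is a start. In that case, let $s<t$ be the slot in which the previous period starts. The event $\{T'\ge s,T_1\ge t\}$ lies in $\mathcal C\vee\mathcal F_{x-s}$, so $\Delta_t$ integrates to zero on it. Hence
$$\mathbb E[\Delta_t;T'\ge t]=\sum_{v=s}^{t-1}\mathbb E[-\Delta_t;T'=v,T_1\ge t].\tag{6}$$

Fix $v$ and put $d=x-v$. The event on the right of (6) lies in $\mathcal C\vee\mathcal F_d$. On it, $T_2=v$, so $d$ is calm. By (2), $\mathbb E[U_t\mid\mathcal C\vee\mathcal F_d]=w(Y_d)$, where
$$w(y)=\sup_{\nu\ge t}\mathbb E\big[(1-\Gamma_\nu(1+(y-1)\Lambda_\nu))^+\,\big|\,\mathcal C_t\big],\qquad\Lambda_\nu=\prod_{j=[x-\nu]}^{d-1}L_j.$$
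Here $\nu$ ranges over the rules allowed by $\mathcal T$ that use only the channel and the signals of index below $d$.

The function $w$ is nonincreasing, with values in $[0,1]$. Whenever the reward inside is positive, $y\Gamma_\nu\Lambda_\nu\le1+\Lambda_\nu$. Since $\Lambda_\nu$ has conditional mean at most $1$, it follows that
$$w(y)-w(y')\le2(y'-y)/y\qquad(1\le y\le y').$$
Take $y=\max\{1,(1-\epsilon)Y_{[d]}\}$ and $y'=(1+\epsilon)Y_{[d]}$. Calmness gives $\bar U_t\le\epsilon+w(y)$ and $w(Y_d)\ge w(y')$. So the conditional mean of $-\Delta_t$ on the event is at most $\epsilon+4\epsilon/(1-\epsilon)\le6\epsilon$. The events in (6), over all $t$ and $v$, are disjoint subsets of $\{T<\infty\}$. This proves (5).

### Step 2: Few noisy periods matter after the stop

On $\{T<\infty\}$, put $d_0=x-T$ and $y_d=Y_d/Y_{d_0}$. Let $J=\lceil24\epsilon^{-10}\rceil$. Call $x$ *regular* if both of the following hold.

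- (R1) $y_d\le1/\epsilon$ for all $d\le d_0$.
- (R2) If $d'\le d_0$ and $y_{d'}>\epsilon$, then at most $J$ noisy periods start in $[d',d_0)$.

We claim that
$$\mathbb Q(T<\infty,\ x\text{ not regular})\le3\epsilon P.\tag{7}$$

Condition on the channel and on the signals up to the stop. By Lemma 2(a), (R1) fails with probability at most $\epsilon$. Likewise, $y$ falls below $\epsilon^2$ and later exceeds $\epsilon$ with probability at most $\epsilon$. Outside these two events, every start $b$ counted in (R2) has $y_b\in[\epsilon^2,1/\epsilon]$.

For a start $b<d_0$, let $E_b$ be the event that $|y_d/y_b-1|>\epsilon$ somewhere in its period. If $\mathbb Q(E_b\mid\mathcal F_b)\le\epsilon$, the period is noisy exactly when $E_b$ occurs. So in all cases it is noisy with conditional probability at most $\mathbb Q(E_b\mid\mathcal F_b)/\epsilon$.

When $y_b\in[\epsilon^2,1/\epsilon]$, the event $E_b$ moves the submartingale $(1-\epsilon y_d/2)^+$ by at least $\epsilon^4/2$. By Lemma 2(c), the expected number of noisy periods with such a start is at most $24\epsilon^{-9}$. This number exceeds $J$ with probability at most $\epsilon$, which proves (7).

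### Step 3: Witnesses

Define $F^*\supseteq F$ as in Lemma 2(b), with $\theta=1-3\epsilon$. Then
$$\mathbb Q(F^*\setminus F)\le\frac{3\epsilon}{1-3\epsilon}\mathbb Q(F)\le4\epsilon W.\tag{8}$$
A lost deadline is not in $F$. It remains to bound the set $\mathcal L$ of lost regular deadlines outside $F^*$.

The *witness* of $x\in\mathcal L$ is the last slot $t<x$ with $\Gamma_t\le\Gamma_T$. Put $d=x-t\le d_0$. The *scale* of $x$ is the power of two $n$ with $n\le d<2n$, and the *period of $x$* is the one containing $d$. Since $x$ is lost, $d$ is not calm and $t$ is not free. Therefore the period of $x$ is noisy, and
$$d\ge1/\delta,\qquad\Gamma_tY_{[d]}>\epsilon,\qquad\Gamma_tY_{d_0}\le\beta.\tag{9}$$
The first inequality follows from $d<[d]\le(1+\delta)d$. We need three counting facts.

**(W1)** *Any $n$ consecutive slots contain at most $C_\epsilon$ witnesses of scale $n$.*

We first show that $\Gamma_v>\epsilon^2\Gamma_t$ for $t-\epsilon n\le v\le t$. Otherwise, (R1) and (9) give $\Gamma_vY_{d'}\le\epsilon$ for all $d'\le d$. Then $v$ is free for the deadlines $v+i$ with $1\le i\le d/(1+\delta)$. These make up at least $(1-2\delta)d$ of the at most $(1+\epsilon)d$ points of $(v,x]$. So $x\in F^*$, a contradiction.

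By the choice of $t$, we also have $\Gamma_v>\Gamma_t$ for $t<v<t+n$. Hence the scale-$n$ witnesses in an interval of length $\epsilon n$ have strictly increasing prices, all within a factor $\epsilon^{-2}$ of each other. These prices are powers of $1+\epsilon$, so (W1) follows.

**(W2)** *The deadlines with a given witness have at most $J+1$ different periods.*

Let $x$ be the largest deadline with witness $t$. Each other period is noisy and has a start $b<d\le d_0$ with $\Gamma_tY_b>\epsilon$. By (9) for $x$, we get $y_b>\epsilon$. Apply (R2) to the smallest such $b$.

**(W3)** *A given witness, scale $n$ and period account for at most $2\delta n$ deadlines.*

This holds because $1\le[d]-d\le\delta d<2\delta n$.

For a stationary set, let $\mu$ denote the probability, given the signals, that it contains $0$. Counting over a long interval turns the facts above into inequalities for $\mu$.

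Let $R$ be a power of two with $8\le R\le1/(2\delta)$. By (9), $R$ divides every scale $n$. Call a scale-$n$ witness $t$ *fast* if $\Gamma_tY_{d'}\le\epsilon$ for all $d'\le4n/R$, and *slow* otherwise. Split $\mathcal L$ into $\mathcal L_{\rm fast}$ and $\mathcal L_{\rm slow}$ accordingly.

### Step 4: Fast witnesses

This step is a square-function packing argument of the kind familiar from harmonic analysis. Put $f_\ell(z)=|F\cap[z,z+\ell)|/\ell$. We have $f_{2\ell}(z)=(f_\ell(z)+f_\ell(z+\ell))/2$, so stationarity gives
$$\mathbb E(f_\ell-f_{2\ell})^2=\mathbb Ef_\ell^2-\mathbb Ef_{2\ell}^2.$$
Over powers of two $\ell$, these terms sum to at most $\mathbb Q(F)$. By the Cauchy–Schwarz inequality,
$$\sum_n\mathbb E(f_{n/R}-f_{2n})^2\le(\log_22R)^2\,\mathbb Q(F),\tag{10}$$
where $n$ runs over the powers of two that are at least $R$.

Let $t$ be a fast witness of $x$ at scale $n$. Then $(t,t+2n/R]\subseteq F$, so $f_{n/R}(z)=1$ for each of the $n/R$ points $z\in(t,t+n/R]$. For these $z$, the interval $[z,z+2n)$ contains $(x-n/2,x]$. Since $x\notin F^*$, we get $f_{2n}(z)\le1-3\epsilon/4$.

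By (W1), each $z$ arises from at most $C_\epsilon$ witnesses of scale $n$. By Chebyshev's inequality, a given slot is therefore a fast scale-$n$ witness with probability at most $C_\epsilon(R/n)\,\mathbb E(f_{n/R}-f_{2n})^2$. Now (W2), (W3) and (10) give
$$\mathbb Q(\mathcal L_{\rm fast})\le C_\epsilon\,\delta R(\ln R)^2\,W.\tag{11}$$

### Step 5: Slow witnesses

Call a noisy period with start $b$ *isolated* if at most $J$ noisy periods start in $[4b/R,b)$. This property depends only on the signals. Any range $[4y/R,y]$ contains at most $J+1$ isolated starts, as one sees by considering the largest. Noisy periods start in $(\tau,H]$, so at most $(J+1)\lceil\ln r/\ln(R/4)\rceil$ periods are isolated.

If $x\in\mathcal L_{\rm slow}$, then (9) gives $y_{d'}>\epsilon$ for some $d'\le4n/R$. With $b=[d]$, every start in $[4b/R,b)$ lies in $[d',d_0)$. So the period of $x$ is isolated, by (R2).

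Let $\mathcal A$ be the set of deadlines $z$ such that $\Gamma_{z-i}Y_j\le\beta$ for some $j\le H$ and $1\le i\le j/2$. For a scale-$n$ witness $t$, taking $j=d_0$ shows that $(t,t+n/2]\subseteq\mathcal A$. By (W1), the set of scale-$n$ witnesses has $\mu$-measure at most $C_\epsilon\mu(\mathcal A)/n$. Each period meets at most two scales, so (W3) gives
$$\mu(\mathcal L_{\rm slow})\le C_\epsilon\,\delta\Big\lceil\frac{\ln r}{\ln(R/4)}\Big\rceil\mu(\mathcal A).\tag{12}$$

To bound $\mathbb Q(\mathcal A)$, condition on the channel. The largest $j$ that certifies $z\in\mathcal A$ is a stopping index. By Lemma 2(a), with conditional probability at least $\epsilon$, $Y$ never exceeds $Y_j/(1-\epsilon)$ afterwards. In that case slot $z-i$ has cost at most $\beta/(1-\epsilon)\le1-\epsilon$, because $[i]\le2i\le j$. Stopping at the first cost of at most $1-\epsilon$ therefore gives
$$W\ge\epsilon^2\,\mathbb Q(\mathcal A).\tag{13}$$

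### Step 6: Choice of parameters

Combining (7), (8) and (11)–(13), we obtain
$$\mathbb Q(\text{lost})\le3\epsilon P+4\epsilon W+C_\epsilon\,\delta\Big(R\ln^2R+\Big\lceil\frac{\ln r}{\ln(R/4)}\Big\rceil\Big)W.$$
Let $R$ be the power of two in $[\sqrt{\ln r},2\sqrt{\ln r})$, and let $\delta=c\ln\ln r/\ln r$. For large $r$, the conditions on $R$ and $\delta$ hold, and the term in parentheses is at most $3\ln r/\ln\ln r$. With $c=\epsilon/(3C_\epsilon)$, we get $\mathbb Q(\text{lost})\le3\epsilon P+5\epsilon W$.

By (5), $(1+5\epsilon)W\ge W^*(1-12\epsilon)$. Undoing the rounding and applying Lemma 1 gives
$$\rho(\mathcal T_\delta)\ge\frac{1-13\epsilon}{1+5\epsilon}\ge1-18\epsilon.$$
Choosing $\epsilon\le(1-\alpha)/20$ completes the proof. ∎
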